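# Importance weighting survives interpolation in deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights are widely believed to have no lasting effect on a network that fits its training data under the logistic loss. Xu, Ye & Ruan (2021) support this belief with results on linear models and on global minimizers of the weakly regularized risk. We compute the limit that weighted gradient flow actually reaches from a small random initialization in two families of networks, and show that it depends on the weights. For multi-branch linear networks there is a sharp threshold in depth. One or two layers forget the weights. With three or more layers, the weights permanently decide which branch is used. Consequently, in a multi-view model of distribution shift, likelihood-ratio weights give an interpolating network the classical target-risk guarantee of importance weighting, without regularization, early stopping or a change of loss. On an explicit instance its target error is arbitrarily small, while unweighted training, shallow networks and the global max-margin solution all perform at chance. For wide, fully connected two-layer ReLU networks on whitened data, we show that slightly down-weighted examples are memorized by separate neurons. Weights in $[1-\varepsilon,1]$ can therefore select among exponentially many limiting classifiers and reduce the limiting margin by a factor of order $\varepsilon\sqrt n$.

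## 1 Introduction

Importance weighting is the standard way to train for a target distribution with samples from a source distribution. For a hypothesis class of bounded capacity, minimizing the weighted empirical error gives nearly the best target error in the class, at a price governed by the $\chi^2$-divergence between the two distributions (Cortes et al., 2010). This guarantee says nothing useful about a model that fits every training example, since every weighting of its errors is then zero.

Byrd & Lipton (2019) observed that the influence of the weights fades as a deep network is trained. Xu et al. (2021) explained this through the implicit bias of gradient descent (Soudry et al., 2018). They showed that a linear model converges to the same max-margin direction under all bounded weights. For homogeneous networks, they showed that global minimizers of the weakly regularized risk have the same limiting margin under all bounded weights.

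Later work reinforced this conclusion. Zhai et al. (2023) extended it to time-varying weights and the kernel regime. Wang (2026) extended it to infinitely wide two-layer networks in the framework of Chizat & Bach (2020). The known remedies accordingly modify training: they regularize strongly (Sagawa et al., 2020a), change the loss (Kini et al., 2021; Wang et al., 2022), or stop early (Zhao & Thrampoulidis, 2026).

These results leave open what happens to a network that learns features and is trained to convergence. Gradient flow need only reach a stationary point of the margin problem (Lyu & Li, 2020; Vardi et al., 2022). The set of stationary points does not depend on the weights, but the point that is reached may. We identify that point in two settings. Our contributions are as follows.

- For multi-branch linear networks of depth at least three, we give the limiting predictor as an explicit function of the weights (Theorem 1). This dependence disappears at depths one and two (Proposition 1).
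- We prove that importance weighting corrects a distribution shift at interpolation, under the ordinary logistic loss (Theorem 2). Both the depth and the weights are necessary for this (Proposition 2). To our knowledge, this is the first such guarantee for an unmodified exponential-tailed loss.
- For fully connected ReLU networks on whitened data, we compute the limiting function for a family of weights arbitrarily close to uniform (Theorem 3).

Several ingredients have precedents. Zhang et al. (2024) studied multi-branch linear networks under the square loss. They calculated, to leading order in the initialization, that the branch with the larger input-output correlation is learned first, and noted that this bias can persist. Related competitions appear in Huang et al. (2022), Saxe et al. (2022) and Nguyen et al. (2026). The finite-time blow-up of the rescaled dynamics at depth three or more appears in Li et al. (2021) and Kumar & Haupt (2025). We add the concentration of the blow-up time, control of the flow for all later time, and the statistical consequences.

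For ReLU networks, we follow the stage-by-stage method developed for orthogonal data by Boursier et al. (2022) and Town et al. (2026). Lyu et al. (2021) and Boursier & Flammarion (2025) showed that early alignment can keep a wide network from the global optimum. None of these works concerns sample weights.

Section 2 gives the setup. Sections 3 and 4 treat deep linear and ReLU predictors. Section 5 draws consequences for the design of weights. The proofs are in the appendix.

## 2 Preliminaries

The training data are $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$ and weights $w_i>0$. The loss is $\ell(u)=\log(1+e^{-u})$ or $\ell(u)=e^{-u}$. We write $q_i=y_if(\theta,x_i)$ and $q_{\min}=\min_iq_i$, and study

$$\dot\theta=-\nabla\mathcal L(\theta;w),\qquad \mathcal L(\theta;w)=\frac1n\sum_{i=1}^nw_i\,\ell(q_i),\qquad \theta(0)=\alpha\vartheta_0 .$$

Here $\vartheta_0$ is random and $\alpha>0$ is the initialization scale. If $f$ is $L$-homogeneous in $\theta$, its normalized margin is $q_{\min}/\|\theta\|^L$, and $\gamma^*$ denotes the largest possible value.

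**Implicit bias without weights.** We use two published results. Let $f$ be locally Lipschitz, semialgebraic and $L$-homogeneous in $\theta$. Let $\theta(t)$ be a (Clarke) gradient flow of $\mathcal S=\sum_i\ell(q_i)$ with $\mathcal S<\ell(0)$ at some time.

- **F1** (Lyu & Li, 2020, Theorems 4.1, 4.3, 4.4 and Appendix A). From that time on, the smoothed margin $\ell^{-1}(\mathcal S)/\|\theta\|^L$ is nondecreasing. Also $\mathcal S=\Theta\big(t^{-1}(\log t)^{2/L-2}\big)$. Every limit point of $\theta/q_{\min}^{1/L}$ is a KKT point of $\min\frac12\|\theta\|^2$ subject to $q_i\ge1$ for all $i$.
- **F2** (Ji & Telgarsky, 2020, Theorems 3.1 and 4.1). If $f$ is also polynomial in $\theta$, then $\theta/\|\theta\|$ converges, and the angle between $\theta$ and $-\nabla\mathcal S$ tends to zero.

**From an integrable loss to permanent selection.** The rate in **F1** is integrable in time exactly when $L>2$. This suggests that a deep network has a finite total supply of gradient, so that a branch which is still small when the data are fitted may never grow. We turn this observation into answers to two questions of Xu et al. (2021).

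- **Q1.** Can the weights change the limiting predictor and its margin?
- **Q2.** Can they improve generalization to the target distribution once the data are interpolated?

## 3 Importance weighting for deep linear predictors

Let $\phi_1,\dots,\phi_K$ be fixed feature maps into $\mathbb R^d$, which we call *views*. Each view feeds a linear branch of depth $L$ and hidden width $m$:

$$f(\theta,x)=\sum_{k=1}^KW_{k,L}\cdots W_{k,1}\,\phi_k(x)=\sum_{k=1}^K\langle\beta_k,\phi_k(x)\rangle. \tag{1}$$

The parameters of branch $k$ are denoted $\theta_k$. The entries of $\vartheta_0$ are independent $N(0,1/m)$.

Late-fusion networks on frozen encoders have this form. So do multi-channel linear convolutional networks with full-size filters over the group $\mathbb Z_2^r$. The Walsh–Hadamard transform is orthogonal and turns each frequency into a view. The function class in (1) is the same at every depth.

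### 3.1 From depth three on, the weights select the limit

Define the weighted mean and the margin of view $k$ by

$$v_k(w)=\frac1n\sum_iw_iy_i\phi_k(x_i),\qquad \gamma_k=\max_{\|\beta\|\le1}\min_iy_i\langle\beta,\phi_k(x_i)\rangle .$$

When $\gamma_k>0$, the maximizer $\beta_k^{\rm svm}$ is unique.

**Theorem 1.** *Let $L\ge3$. Suppose that $k^*$ is the unique maximizer of $\|v_k(w)\|$ and that $\gamma_{k^*}>0$. For every $\delta>0$ there is $m_0$, depending only on $L$, $K$, $\delta$ and $\max_{k\ne k^*}\|v_k\|/\|v_{k^*}\|$, with the following property. If $m\ge m_0$, then with probability at least $1-\delta$ over $\vartheta_0$, for all sufficiently small $\alpha$:*

- *the training risk tends to zero;*
- *$\sup_{t\ge0}\|\theta_k(t)\|=O(\alpha)$ for every $k\neq k^*$;*
- *$\|\beta_{k^*}(t)\|\to\infty$ and $\beta_{k^*}(t)/\|\beta_{k^*}(t)\|\to\beta_{k^*}^{\rm svm}$.*

*The normalized margin converges to $L^{-L/2}\gamma_{k^*}$.*

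The proof is in Appendix A.2.1. The network chooses a view by a weighted criterion, and then interpolates within that view by an unweighted one. The choice is final even when another view has a much larger margin. This answers **Q1**.

The depth condition is sharp. At $L=1$, the predictor converges in direction to the hard-margin SVM on the concatenated views, for all weights (Soudry et al., 2018; Xu et al., 2021). At $L=2$ we have the following.

**Proposition 1.** *Let $L=2$ and $m>n$, and let $\phi_k(x_1),\dots,\phi_k(x_n)$ be linearly independent for each $k$. Almost surely, for every $\alpha>0$ and all positive rational weights, the risk tends to zero and $(\beta_k)_k$ converges in direction to a solution of the weight-free convex problem*

$$\min\sum_k\|\beta_k\|\quad\text{subject to}\quad y_i\sum_k\langle\beta_k,\phi_k(x_i)\rangle\ge1\ \text{ for all }i. \tag{2}$$

Rationality is used only to apply **F2** to a dataset with repeated examples. The proof, in Appendix A.2.2, uses the growth-rate comparison of Chizat & Bach (2020).

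### 3.2 Importance weighting corrects the shift at interpolation

We use a $K$-view version of the core, spurious and noise model of Sagawa et al. (2020b). Let $P_s$ and $P_t$ be source and target distributions of $(h_1,\dots,h_K,y)\in\{\pm1\}^{K+1}$, with likelihood ratio in $[1/M,M]$. Each $h_k$ is a candidate classifier. The network observes

$$\phi_k(x)=h_k\mu+\xi_k,\qquad \xi_k\sim N(0,I_d/d),\qquad\|\mu\|^2=\kappa>0,$$

where the noises are independent of each other and of $(h,y)$. The labels may be noisy, and both the features and the labeling rule may shift. Write $R_t$ for the classification error under $P_t$. We assume only that the features are correctly oriented:

- **A1.** For every $k$, $\mathbb E_s[yh_k]\ge\rho_0>0$ and $\mathbb E_t[yh_k]\ge0$.

**Theorem 2.** *Assume **A1**, and fix $L\ge3$, $\kappa,\varepsilon,\delta>0$ and $n\ge2\rho_0^{-2}\log(K/\delta)$. Train (1) on $n$ independent source samples with the weights $w=dP_t/dP_s$. Take $d$ sufficiently large, then $m$ sufficiently large, then $\alpha$ sufficiently small. With probability at least $1-3\delta$, the training risk tends to zero and the limiting target error satisfies*

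$$R_t(f_\infty)\le\min_kR_t(h_k)+\sqrt{\frac{2\big(1+D_{\chi^2}(P_t\|P_s)\big)\log(2K/\delta)}{n}}+\frac{4M\log(2K/\delta)}{3n}+\varepsilon .$$

The proof is in Appendix A.2.3. Up to $\varepsilon$, this is the classical bound for minimizing the weighted error over $\{h_1,\dots,h_K\}$. The network attains it while fitting every training label, including the noisy ones. This answers **Q2**.

The next instance shows that the gain needs both the weights and the depth. Take $K=2$, $\kappa=1/n$ and a rational $\eta\in(0,1/4)$. Let $y$, $yh_1$ and $yh_2$ be independent, with $y$ uniform. The core feature $h_1$ has error $\eta$ under both distributions. The spurious feature $h_2$ has error $\eta/4$ under $P_s$ and $1/2$ under $P_t$.

**Proposition 2.** *Fix $L\ge3$ and $\varepsilon,\delta>0$. Take $n$, $d$, $m$ sufficiently large and $\alpha$ sufficiently small, in this order. On this instance, each of the following holds with probability at least $1-\delta$.*

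| Predictor | Limiting target error |
|---|---|
| Depth $L$, likelihood-ratio weights | $\le\eta+\varepsilon$ |
| Depth $L$, uniform weights | $\ge1/2-\varepsilon$ |
| Depth 1 or 2, any positive rational weights | $\ge1/2-\varepsilon$ |
| Global max-margin solution, any depth | $\ge1/2-\varepsilon$ |

The last row is the predictor described by the weak-regularization analysis of Xu et al. (2021). On this instance it performs at chance, while weighted gradient flow finds the core feature.

## 4 Importance weighting for ReLU predictors

Theorem 1 relies on separate branches. A nonlinearity makes the weights permanent even in a fully connected network with two layers. Let $\sigma(z)=\max(z,0)$ and

$$f(\theta,x)=\sum_{j=1}^ma_j\,\sigma(\langle u_j,x\rangle).$$

Initially, the $u_j$ are uniform on the sphere of radius $\alpha$ and $a_j=\pm2\alpha$ with uniform signs, all independently. We use $\sigma'(0)=0$, except that any value in $[0,1]$ is allowed when $y_ia_j<0$. In that case the gradient can push a neuron onto the kink from both sides. The result below covers all such trajectories.

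- **A2.** There are $n\ge8$ examples, half in each class, and $\langle x_i,x_k\rangle=\mathbf 1\{i=k\}-1/n$.
- **A3.** Each class is split into a heavy set $H$ and a possibly empty light set $T$. The weights equal $1$ on $H$. On $T$ they are pairwise distinct and lie in $[1/2,\,1-2|T|/n]$.

Any $n$ affinely independent inputs have the Gram matrix in **A2**, up to scale, after centering and whitening. Let $\Pi(w)$ be the partition of the data whose blocks are the two heavy sets and the individual light examples. Write $y_S$ for the label of a block $S$.

**Theorem 3.** *Assume **A2**. For every $\delta>0$ there is $m_0(n,\delta)$ such that, for each $m\ge m_0$, the following holds with probability at least $1-\delta$. For every $w$ satisfying **A3** and all sufficiently small $\alpha$, the risk tends to zero, and for every $x$,*

$$\lim_{t\to\infty}\frac{f(\theta(t),x)}{\log t}=\sum_{S\in\Pi(w)}\frac{y_S}{1-|S|/n}\;\sigma\Big(\sum_{i\in S}\langle x_i,x\rangle\Big). \tag{3}$$

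*The normalized margin converges to $\Big(2\sum_{S\in\Pi(w)}\sqrt{|S|/(1-|S|/n)}\Big)^{-1}$.*

The proof is in Appendix A.3. The heavy examples are fitted first. Their gradients then vanish, and the neurons still working on light examples are pushed off the heavy ones. They never return. The same happens to the light examples, one at a time.

**Corollary 1.** *In Theorem 3, uniform weights attain the maximum margin $\gamma^*=1/(4\sqrt n)$. Let $\varepsilon\le1/2$ and $p=\lfloor\varepsilon n/4\rfloor\ge1$. Weights in $[1-\varepsilon,1]^n$ produce at least $2^p$ different limiting decision rules from the same initialization. Each has normalized margin at most $\gamma^*\sqrt n/p$.*

The required width is exponential in $n$, so the effect is not caused by a shortage of neurons. The infinite-width analysis of Chizat & Bach (2020) does not apply here, since it requires smooth neurons.

## 5 Extension

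**Which weights should be used?** For linear models, Xu et al. (2021) suggest weights proportional to the dual solution of the SVM, to speed up convergence. In a deep network this choice has a side effect. By SVM duality, $\gamma_k$ is the minimum of $\|v_k(w)\|$ over nonnegative weights of mean one, and the rescaled dual solution attains it. The dual weights of a view therefore give that view its lowest possible score in Theorem 1. Likelihood-ratio weights instead make $v_k(w)$ an unbiased estimate of $\mathbb E_t[y\phi_k(x)]$, which is what Theorem 2 uses.

**When should they be applied?** Fix a second positive weight vector $w'$. In Theorem 1, switch from $w$ to $w'$ at any time when $\mathcal L(\theta;w')\le\mathcal L(0;w')/e$. For small $\alpha$ the limit is unchanged, because Steps 2 and 3 of the proof restart from that time. So weights introduced late have no effect on the limit, and weights applied early keep their effect after they are removed.

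## 6 Discussion

The margin problem of a homogeneous network does not depend on the weights, but gradient flow can use them to choose among its stationary points. In multi-branch linear networks this begins at depth three, and it is enough to recover the classical guarantee of importance weighting.

Our results concern gradient flow from a small initialization, and the thresholds on $\alpha$ and $d$ are not explicit. Theorem 2 needs an architecture that separates the competing features. Theorem 3 shows that ReLU networks remember the weights, but not that they benefit from them. Three questions remain open: 1) Does Theorem 2 hold with deep nonlinear branches? 2) What replaces (3) at polynomial width? 3) At what initialization scale do the weights cease to matter?

## A Appendix

### A.1 Supplementary material for Section 2

Put

$$\lambda_i=-w_i\ell'(q_i)/n,\qquad\Lambda=\sum_i\lambda_i,\qquad F=\log\frac{\mathcal L(0;w)}{\mathcal L(\theta;w)} .$$

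Then $\dot\theta=\sum_i\lambda_i\nabla q_i$. The flow does not blow up, because $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0);w)$.

We have $-\ell'=\ell$ for the exponential loss and $-\ell'=1-e^{-\ell}$ for the logistic loss. This gives three facts.

- **(a)** On each sublevel set of $\mathcal L$, $c\mathcal L\le\Lambda\le\mathcal L$ for some $c>0$.
- **(b)** $F\le\max_i|q_i|$, since $|(\log\ell)'|\le1$.
- **(c)** If $\mathcal L\to0$, then $\Lambda/\mathcal L\to1$, $F=q_{\min}+O(1)$ and $\lambda_i/\Lambda=O(e^{-(q_i-q_{\min})})$. Hence $\sum_i\lambda_iq_i/\Lambda=q_{\min}+O(1)$.

### A.2 Supplementary material for Section 3

Let $\psi_{ik}=y_i\phi_k(x_i)$, and let $\Psi_k$ be the matrix with these vectors as rows. Within a branch, $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ is constant in time (Arora et al., 2018; Du et al., 2018), as one checks by differentiating.

#### A.2.1 Proof for Theorem 1

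We first show that the escape time of a wide branch is nearly deterministic.

**Lemma A.1.** *Let $L\ge3$ and $G(V)=V_L\cdots V_1$, where $V_1\in\mathbb R^{m\times1}$, $V_L\in\mathbb R^{1\times m}$, and the other factors are $m\times m$. Start $\dot V=\nabla G(V)$ from independent $N(0,1/m)$ entries, and let $\tau$ be its maximal time of existence. There are deterministic $\tau_m\ge s_0(L)>0$ such that for each $\epsilon>0$, with probability tending to one as $m\to\infty$, we have $|\tau-\tau_m|\le\epsilon$ and $G(V(s))\to\infty$ as $s\uparrow\tau$.*

*Proof.* While all operator norms are at most $4$, we have $\|\dot V_l\|_F\le4^{L-1}$. So there is $s_0=s_0(L)>0$ such that the initial conditions

$$\max_l\|V_l\|_{\rm op}\le3,\qquad\|V_{L-1}\cdots V_1\|\ge1/2$$

imply the same bounds with $4$ and $1/4$ on $[0,s_0]$. Let $E$ be the set of initial points that satisfy these conditions and $|G|\le s_0/32$. Standard Gaussian estimates give $\mathbb P(E)\to1$. On $E$ we have $\dot G=\|\nabla G\|^2\ge1/16$ up to time $s_0$, so $G(s_0)\ge s_0/32$.

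Let $R=\|V_L\|^2+9L$. Then $\dot R=2G$, and the conservation law gives $\|V_l\|_{\rm op}^2\le R$ for all $l$. Each $\nabla_{V_l}G$ has rank at most one and inner product $G$ with $V_l$. Therefore $\|\nabla_{V_l}G\|_F\ge|G|/\sqrt R$ and $\dot G\ge LG^2/R$.

It follows that $G/R^{L/2}$ is nondecreasing. For $s\ge s_0$ and some $c=c(L)>0$,

$$G\ge cR^{L/2},\qquad\frac d{ds}R^{1-L/2}\le-(L-2)c .$$

Thus $\tau<\infty$, and both $R$ and $G$ diverge at $\tau$. Also $R(s)^{1-L/2}\ge(L-2)c(\tau-s)$ for $s\ge s_0$. So on $[0,\tau-\epsilon]$ all operator norms are bounded in terms of $L$ and $\epsilon$ alone.

On a convex set of bounded operator norms, $\nabla G$ is Lipschitz in the Frobenius norm with a constant independent of $m$. This is because each block is an outer product of two partial products. By Grönwall's inequality there is $\zeta=\zeta(L,\epsilon)>0$ such that a solution starting within distance $\zeta$ of a point of $E$ with lifetime $\tau$ exists up to $\tau-\epsilon$. By symmetry, two points of $E$ within distance $\zeta$ have lifetimes within $\epsilon$.

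Let $\tau_m$ be a median of $\tau$ conditional on $E$. For large $m$, both $E\cap\{\tau\le\tau_m\}$ and $E\cap\{\tau\ge\tau_m\}$ have probability at least $1/4$. The distance $\zeta$ equals $\zeta\sqrt m$ standard deviations. By Gaussian isoperimetry, the $\zeta$-neighborhoods of both sets have probability tending to one. A point of $E$ in both neighborhoods has $|\tau-\tau_m|\le\epsilon$. ∎

**Step 1: the early phase.** Write $\theta=\alpha\vartheta$ and $s=|\ell'(0)|\alpha^{L-2}t$. As $\alpha\to0$, the vector field for $\vartheta$ converges in $C^1$ on compact sets to that of the decoupled system

$$\frac{d\vartheta_k}{ds}=\nabla G_k(\vartheta_k),\qquad G_k=\langle\beta_k(\vartheta_k),v_k\rangle. \tag{A.1}$$

If $v_k=0$, branch $k$ is stationary in (A.1). Otherwise its first layer moves only through $V_1=W_{k,1}v_k/\|v_k\|$, and the branch follows the flow of Lemma A.1 at speed $\|v_k\|$.

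Take $\epsilon$ small in the lemma and apply a union bound. For $m\ge m_0$, with probability at least $1-\delta$, $G_{k^*}$ diverges at a finite time $s_*$ and all other branches exist beyond $s_*$. Fix such a $\vartheta_0$. From now on, constants may depend on $\vartheta_0$, the data and the weights. They do not depend on $\alpha$ or on the number $A$ below.

Let $B=1+\max_{k\ne k^*}\sup_{s\le s_*}\|\vartheta_k(s)\|$, computed along (A.1). At each fixed $s<s_*$, a Taylor expansion gives

$$F/\alpha^L\longrightarrow\frac{|\ell'(0)|}{\mathcal L(0;w)}\sum_kG_k(s)\qquad(\alpha\to0).$$

The right side diverges as $s\uparrow s_*$. So for every $A>0$ and all small $\alpha$ there is a time $t_A$ with

$$F(t_A)\ge A\alpha^L,\qquad\|\theta_k(t)\|\le B\alpha\quad(k\ne k^*,\ t\le t_A). \tag{A.2}$$

**Step 2: the remaining gradient is too small to move the other branches.** Drop the index $k^*$ from $W_l$, $\beta$, $\psi_i$ and $\gamma$, and let $r=\|W_L\|$. The conserved matrices are $O(\alpha^2)$. Taking traces gives $\|W_l\|_F^2=r^2+O(\alpha^2)$. For $r\ge\alpha$ we also have

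$$\|W_L\cdots W_l\|^2=r^{2(L-l+1)}\big(1+O(\alpha^2/r^2)\big). \tag{A.3}$$

To see this, expand the left side and replace each $W_jW_j^\top$ by $W_{j+1}^\top W_{j+1}$, for $j=l,\dots,L-1$ in turn. Each replacement costs $O(\alpha^2r^{2(L-l)})$.

Let $[t_A,t')$ be the maximal interval on which $\|\theta_k\|<2B\alpha$ for all $k\ne k^*$. Since $F$ is nondecreasing, **(b)** gives

$$A\alpha^L\le F\le C(r^L+\alpha^L)$$

on this interval. For large $A$ it follows that $r^L\ge F/(2C)$, and that the error factor in (A.3) is at least $1/2$.

Put $g=\sum_i\lambda_i\psi_i$. Then $\|g\|\ge\langle g,\beta^{\rm svm}\rangle\ge\gamma\Lambda$. Keeping only the gradient in $W_1$ and using **(a)**,

$$\dot F=\frac{\|\nabla\mathcal L\|^2}{\mathcal L}\ge\frac{\|W_L\cdots W_2\|^2\|g\|^2}{\mathcal L}\ge cF^{2-2/L}\Lambda .$$

Because $L>2$, this integrates to

$$\int_{t_A}^{t'}\Lambda\,dt\le\frac1c\int_{A\alpha^L}^\infty F^{2/L-2}\,dF=C\,A^{2/L-1}\alpha^{2-L}. \tag{A.4}$$

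For $k\ne k^*$ we have $\|\dot\theta_k\|\le C\alpha^{L-1}\Lambda$ on $[t_A,t')$. So $\theta_k$ moves by at most $CA^{2/L-1}\alpha$. Fix $A$ so large that this is below $B\alpha/2$. Then $t'=\infty$, which proves the second claim.

By (A.4) and **(a)**, the nonincreasing function $\mathcal L$ is integrable. Hence $\mathcal L\to0$, $F\to\infty$ and $r\to\infty$.

**Step 3: the direction of the selected branch.** For a single unweighted branch, convergence to the SVM is due to Ji & Telgarsky (2019; 2020). We give a direct argument that tolerates the weights and the other branches.

We have $q_i=\langle\beta,\psi_i\rangle+O(1)$, so **(c)** gives $\langle\beta,g\rangle=\Lambda(F+O(1))$. The ratio $\Gamma=F/r^L$ is positive and bounded, and

$$\frac d{dt}\log r=\frac{\langle\beta,g\rangle}{r^2}=\Lambda r^{L-2}(\Gamma+o(1)). \tag{A.5}$$

Since $r\to\infty$, this forces $\int\Lambda r^{L-2}dt=\infty$.

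For each $l\ge2$ we have $\langle-\nabla_{W_l}\mathcal L,W_l\rangle=\langle\beta,g\rangle$, so $\|\nabla_{W_l}\mathcal L\|_F\ge|\langle\beta,g\rangle|/\|W_l\|_F$. Together with the first layer, this yields

$$\dot F\ge\Lambda r^{2L-2}\big(\gamma^2+(L-1)\Gamma^2-o(1)\big).$$

Combining this with (A.5),

$$\dot\Gamma\ge\Lambda r^{L-2}\big(\gamma^2-\Gamma^2-o(1)\big).$$

Hence $\liminf\Gamma\ge\gamma$. By (A.3), $\|\beta\|/r^L\to1$. By **(c)**, $\min_i\langle\beta,\psi_i\rangle=F+O(1)$. So every limit point of $\beta/\|\beta\|$ has margin $\gamma$ and equals $\beta^{\rm svm}$. Finally $\|\theta\|^2/r^2\to L$, which gives the normalized margin. ∎

Step 3 also covers $L=1$, with the views concatenated into one branch. There $\mathcal L\to0$ follows from $-\dot{\mathcal L}\ge\gamma^2\Lambda^2$.

#### A.2.2 Proof for Proposition 1

Write $\beta_k=W_k^\top a_k$, and let $Q_k$ be the projection onto the span of the $\psi_{ik}$. The matrix $a_ka_k^\top-W_kQ_kW_k^\top$ is conserved. Since $m>n$, almost surely there is a unit vector $e$ orthogonal to the range of $W_k(0)Q_k$ with $\langle e,a_k(0)\rangle\ne0$. Conservation gives

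$$\|a_k(t)\|^2\ge\langle e,a_k(0)\rangle^2>0 .$$

Each view is separable, so $-\dot{\mathcal L}\ge c\Lambda^2$. By **(a)**, $\mathcal L\to0$, and hence $\|\theta\|\to\infty$.

Rational weights amount to repeating examples and rescaling time, so **F2** applies. Let $\bar\theta=\lim\theta/\|\theta\|$. Let $\bar p$ be a limit point of $p=\lambda/\Lambda$, and put $\bar g_k=\Psi_k^\top\bar p\neq0$. Alignment gives some $\omega\ge0$ with

$$\bar a_k\bar g_k^\top=\omega\bar W_k,\qquad\bar W_k\bar g_k=\omega\bar a_k .$$

By Euler's identity and **(c)**, $\omega=2q_{\min}(\bar\theta)$.

Conservation gives $\|\bar W_k\|_F=\|\bar a_k\|$, so $\sum_k\|\bar a_k\|^2=1/2$. For any $k$ with $\bar a_k\ne0$, the displayed equations give

$$\omega>0,\qquad\|\bar g_k\|=\omega,\qquad\bar\beta_k=\|\bar a_k\|^2\bar g_k/\omega .$$

So $\bar\theta$ determines $\bar g_k$, and by linear independence it determines $\bar p$. Thus $p\to\bar p$. Moreover, $2\bar\beta$ has margin $\omega$ and satisfies $\sum_k\|2\bar\beta_k\|=1$.

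It suffices to show that $\|\bar g_k\|\le\omega$ for every $k$. Indeed, any $\beta$ with $\sum_k\|\beta_k\|\le1$ then has margin at most $\sum_k\langle\beta_k,\bar g_k\rangle\le\omega$.

Use the time $s=\int\Lambda\,dt$. In this time $(\log\|\theta\|)'\to\omega$, and therefore $s\to\infty$. Let $x=W_k\bar g_k/\|\bar g_k\|$ and $J=\langle a_k,x\rangle$. Since $\|a_k\|$ is bounded below, $\|W_k\|_F\le C\|a_k\|$. Hence

$$J'=\big(\|\bar g_k\|+o(1)\big)\big(\|x\|^2+\|a_k\|^2\big).$$

So $J$ eventually becomes positive, and from then on $J'\ge(2\|\bar g_k\|-o(1))J$. As $J\le\|\theta\|^2$, we conclude that $\|\bar g_k\|\le\omega$. ∎

#### A.2.3 Proof for Theorem 2

Let $b_k=(y_ih_{ik})_i\in\{\pm1\}^n$ and $\hat\rho_k=\frac1n\sum_iw_ib_{ki}$. Each summand has mean $\mathbb E_t[yh_k]$, second moment $1+D_{\chi^2}(P_t\|P_s)$, and absolute value at most $M$. Let $\Delta$ be the sum of the two middle terms in the bound of the theorem. By the inequalities of Bernstein and Hoeffding, with probability at least $1-2\delta$,

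$$\big|\hat\rho_k-\mathbb E_t[yh_k]\big|\le\Delta\quad\text{and}\quad\mathbf 1^\top b_k>0\qquad\text{for all }k. \tag{A.6}$$

Condition on one of the finitely many values of $(h_i,y_i)_i$ that satisfy (A.6). As $d\to\infty$, in probability,

$$\Psi_k\Psi_k^\top\to I+\kappa b_kb_k^\top,\qquad\Psi_k\mu\to\kappa b_k. \tag{A.7}$$

**The selected view.** By (A.7), $\|v_k\|^2\to\|w\|^2/n^2+\kappa\hat\rho_k^2$. So with probability tending to one, $|\hat\rho_{k^*}|\ge\max_k|\hat\rho_k|-\varepsilon$. Since $R_t(h_k)=(1-\mathbb E_t[yh_k])/2$, (A.6) and **A1** give

$$R_t(h_{k^*})\le\min_kR_t(h_k)+\Delta+\varepsilon/2 .$$

**The SVM within a view.** By (A.7),

$$p:=(\Psi_k\Psi_k^\top)^{-1}\mathbf 1\longrightarrow\mathbf 1-\frac{\kappa\,\mathbf 1^\top b_k}{1+\kappa n}\,b_k, \tag{A.8}$$

and the limit has positive entries. Whenever $p>0$, the vector $\beta=\Psi_k^\top p$ satisfies the KKT conditions of the hard-margin SVM. Its norm is bounded in probability, and

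$$\langle\beta,\mu\rangle\longrightarrow\frac{\kappa\,\mathbf 1^\top b_k}{1+\kappa n}>0 .$$

On a fresh input its output is $h_k\langle\beta,\mu\rangle+N(0,\|\beta\|^2/d)$. So with probability tending to one, the SVM of each view $k$ disagrees with $h_k$ on at most an $\varepsilon/2$ fraction of target inputs.

**Conclusion.** Fix $d\ge n$ so large that these two events fail with total probability at most $\delta/3$. Almost surely every view is separable and the numbers $\|v_k\|$ are distinct. Taking $m$ large and then $\alpha$ small, the conclusion of Theorem 1 therefore fails with probability at most $2\delta/3$.

When it holds, the target error converges to that of $\beta_{k^*}^{\rm svm}$ by dominated convergence, because the limiting decision boundary has probability zero. ∎

#### A.2.4 Proof for Proposition 2

The first row is Theorem 2 with $M=2/\eta$ and $\rho_0=1/2$. For the other rows, we show that the predictor agrees with $h_2$ except on a vanishing fraction of inputs. This suffices because $R_t(h_2)=1/2$.

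Put $\rho_k=\mathbf 1^\top b_k/n$ and $\rho_{12}=b_1^\top b_2/n$. As $n\to\infty$, in probability, $\rho_1\to1-2\eta$, $\rho_2\to1-\eta/2$ and $\rho_{12}-\rho_1\rho_2\to0$. Note that

$$(1-2\eta)\big(2-(1-\eta/2)^2\big)\le(1-2\eta)(1+\eta)<1-\eta/2 .$$

So with high probability,

$$0<\rho_1<\rho_2,\qquad\rho_{12}>0,\qquad|2\rho_1-\rho_2\rho_{12}|<\rho_2. \tag{A.9}$$

Condition on such a sample and let $d\to\infty$.

**Uniform weights.** Since $\rho_2>\rho_1>0$, the argument of A.2.3 selects view 2, whose SVM agrees with $h_2$.

**Depth two.** Take $p$ from (A.8) for view 2, so that $p\to\mathbf 1-\rho_2b_2/2$. Then $p^\top b_2/n\to\rho_2/2$ and $p^\top b_1/n\to\rho_1-\rho_2\rho_{12}/2$. By (A.7) and (A.9), $\|\Psi_1^\top p\|<\|\Psi_2^\top p\|$ with probability tending to one. Every feasible point of (2) then satisfies

$$\|\Psi_2^\top p\|^2=\mathbf 1^\top p\le\sum_k\langle\beta_k,\Psi_k^\top p\rangle\le\|\Psi_2^\top p\|\sum_k\|\beta_k\| .$$

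Equality throughout holds only at $(0,\Psi_2^\top p)$. This is therefore the unique solution of (2), and Proposition 1 applies.

**Global max-margin at depth $L\ge2$.** The least $\|\theta\|^2$ that realizes $\beta$ is

$$L\sum_k\|\beta_k\|^{2/L}\ge L\Big(\sum_k\|\beta_k\|\Big)^{2/L},$$

with equality when only one view is used. So $(0,\Psi_2^\top p)$ is again the unique optimum.

**Depth one.** Let $p=(\Psi_1\Psi_1^\top+\Psi_2\Psi_2^\top)^{-1}\mathbf 1$. Its limit satisfies $2p+c_1b_1+c_2b_2=\mathbf 1$, where $c_k=p^\top b_k/n$. Taking inner products with $b_1$ and $b_2$ gives

$$c_2+c_1=\frac{\rho_2+\rho_1}{3+\rho_{12}},\qquad c_2-c_1=\frac{\rho_2-\rho_1}{3-\rho_{12}} .$$

Both numbers lie in $(0,1)$. Hence $p>0$, so $(\Psi_1^\top p,\Psi_2^\top p)$ is the SVM, and $c_2>|c_1|$. Its output on a fresh input tends to $c_1h_1+c_2h_2$, which has the sign of $h_2$. ∎

### A.3 Supplementary material for Section 4

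#### A.3.1 Proof for Theorem 3

Rescale time by a constant so that, in this subsection, $\lambda_i=w_i\ell'(q_i)/\ell'(0)$. Let $z_{ji}=\langle u_j,x_i\rangle$, and let $s_{ji}$ be the value used for $\sigma'(z_{ji})$. By **A2**, $\sum_iz_{ji}=0$ and

$$\dot z_{ji}=a_j\Big(y_i\lambda_is_{ji}-\frac1n\sum_ky_k\lambda_ks_{jk}\Big). \tag{A.10}$$

The quantity $a_j^2-\|u_j\|^2=3\alpha^2$ is conserved. So $a_j$ keeps its sign, and $|a_j|\ge\max(\alpha,\|u_j\|)$.

We work on the event that the initialization has the following two properties.

- For each $j$, the numbers $z_{ji}(0)$ are distinct and nonzero.
- For each nonempty subset $S$ of a class, some neuron has the sign of that class, with $z_{ji}(0)>0$ exactly for $i\in S$.

The first holds almost surely. The second has probability at least $1-\delta$ for $m\ge m_0(n,\delta)$, since a neighborhood of $\sum_{i\in S}x_i$ has the required signs.

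It suffices to show that every sequence of trajectories with $\alpha\to0$ has a subsequence along which the conclusion eventually holds. Constants below are independent of $\alpha$.

We treat the positive class $P=H\cup T$ and the neurons with $a_j>0$. The other class is symmetric. Put $\bar w=\frac1n\sum_{i\in P}w_i$. Then $\bar w<\min_{i\in P}w_i$, because $\bar w=1/2$ if $T$ is empty and $\bar w<1/2$ otherwise.

For $S\subseteq P$, let $v_S=\sum_{i\in S}w_ix_i$ and $\nu_S=\|v_S\|$. Write $\nu=\nu_H$ and $\nu_i=\nu_{\{i\}}$. For $i\in T$, put $e_i=1-\nu_{H\cup\{i\}}/\nu$.

**Lemma A.2.** *We have $\nu_S<\nu$ for every $S\ne H$, and $1-\nu_S/\nu\ge\sum_{i\in S\cap T}e_i$. The numbers $e_i/\nu_i$, $i\in T$, are positive and distinct.*

*Proof.* We have $\nu_S^2=\sum_Sw_i^2-(\sum_Sw_i)^2/n$. Adding a heavy example to $S$ increases this by $1-(2\sum_Sw_i+1)/n\ge1/n$. So it suffices to consider $S=H\cup U$ with $U\subseteq T$.

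By **A3**, $w_i\le2|H|/n$ on $T$. Hence

$$d_i:=\nu^2-\nu_{H\cup\{i\}}^2=w_i\big(2|H|/n-(1-1/n)w_i\big)>0 .$$

Expanding the square gives $\nu^2-\nu_{H\cup U}^2\ge\sum_{i\in U}d_i$. The function $x\mapsto1-\sqrt{1-x/\nu^2}$ is increasing, convex and zero at $0$, and so is superadditive. This proves the first two claims.

Up to a factor independent of $i$,

$$\frac{e_i}{\nu_i}\ \propto\ \frac{2|H|/n-(1-1/n)w_i}{\nu+\sqrt{\nu^2-d_i}} .$$

Since $2|H|/n\le1-2/n$, the quantity $d_i$ decreases in $w_i$ for $w_i\ge1/2$. So the ratio is strictly decreasing in $w_i$. ∎

**Step 1: the classes decouple.** Let $t_0=4n$. On $[0,t_0]$ we have $\theta=O(\alpha)$, so $\lambda_i=w_i+O(\alpha^2)\ge1/4$.

Fix a positive neuron and drop its index. Let $M_+$ and $M_-$ be the sums of $\sigma(z_i)$ over the two classes. Let $\Lambda_+$ and $\Lambda_-$ be the corresponding sums of $\lambda_is_i$. Almost everywhere on $\{z_i=0\}$ we have $\dot z_i=0$. So $\dot M_\pm$ is the sum of (A.10) over the at most $n/2$ indices of that class with $z_i\ge0$. This gives

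$$\dot M_-\le-a\Lambda_-/2,\qquad\dot M_+\ge a\Lambda_+/2 .$$

Since $M_-(0)\le n\alpha/2$, we have $M_-=0$ from $t_0$ on. Thereafter $\Lambda_-=0$ almost everywhere.

Suppose that $M_+(t_0)=0$. Then $s_i=0$ on $P$ throughout $[0,t_0]$, so the differences $z_i-z_k$ within $P$ keep their nonzero initial values. But $z(t_0)\le0$ and $\sum_iz_i=0$ force $z(t_0)=0$. This is a contradiction, so $M_+>0$ from $t_0$ on.

By (A.10), after $t_0$ every nonpositive preactivation has a negative derivative almost everywhere. So for $t>t_0$ the *pattern*

$$S_j(t)=\{i:z_{ji}(t)\ge0\}$$

is a nonempty subset of $P$ that can only shrink. At almost every time no preactivation vanishes, and

$$\dot u_j=a_jg_j,\qquad\dot a_j=\langle u_j,g_j\rangle\ge0,\qquad g_j=\sum_{i\in S_j}\lambda_ix_i .$$

Also $q_i\ge0$. Hence $w_ie^{-q_i}\le\lambda_i\le\min(w_i,2e^{-q_i})$, and in particular $w_i-\lambda_i\le q_i$.

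The same computation shows that trajectories exist. Freeze the same-class gates and solve the resulting convex-valued differential inclusion. Before $t_0$, open such a gate when its preactivation first becomes positive; it stays open up to $t_0$ because $w_i>\bar w$. After $t_0$, close it for good when its preactivation reaches zero. There are finitely many switches.

We record three rules, valid after $t_0$.

- **Stay.** An example $i$ leaves no pattern while $\lambda_i>\bar w$. Indeed, $\dot z_{ji}\ge a_j(\lambda_i-\bar w)$ for $i\in S_j$.
- **Leave.** If $\lambda_i\le1/(8n)$ and $\lambda_k\ge1/4$ on an interval of length $9n$, then at its end no pattern contains both $i$ and $k$. Otherwise $\dot z_{ji}\le a_j(\lambda_i-\lambda_k/n)\le-a_j/(8n)$ throughout. Since $z_{ji}\le a_j$ at the start and $a_j$ is nondecreasing, $z_{ji}$ would become negative.
- **Growth.** Always $\frac d{dt}\log a_j\le\|g_j\|$. If $S_j=S$ on $[t,t']$, then

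$$\Big|\log\frac{a_j(t')}{a_j(t)}-\nu_S(t'-t)\Big|\le\log2+2\int_t^{t'}\sum_{i\in S}q_i. \tag{A.11}$$

To prove (A.11), let $\zeta=a_j+\langle u_j,v_S\rangle/\nu_S$, which lies in $[a_j,2a_j]$. Differentiating gives $|\dot\zeta-\nu_S\zeta|\le2a_j\|g_j-v_S\|$, and $\|g_j-v_S\|\le\sum_{i\in S}q_i$.

**Step 2: the heavy examples are fitted.** The vector $g_j$ is a convex combination of the $v_S$, $S\subseteq P$, so $\|g_j\|\le\nu$. With $t_H=\nu^{-1}\log(1/\alpha)$, this gives

$$a_j(t)\le Ce^{\nu(t-t_H)},\qquad q_i(t)\le Ce^{2\nu(t-t_H)} .$$

By **Stay**, there is a constant $R_0$ such that no pattern changes on $(t_0,t_H-R_0]$. Pass to a subsequence on which these patterns $S_j^0$ do not depend on $\alpha$. Every nonempty $S\subseteq P$ occurs among them, because by (A.10) a neuron initialized with pattern $S$ keeps it up to $t_0$. By **Growth**, for each fixed $R\ge-R_0$,

$$a_j(t_H+R)=\Theta\big(\alpha^{\,1-\nu_{S_j^0}/\nu}\big). \tag{A.12}$$

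By Arzelà–Ascoli, along a further subsequence the positive neurons at time $t_H+s$ converge, locally uniformly in $s\in\mathbb R$. By (A.12) and Lemma A.2, the limit of neuron $j$ is zero unless $j$ belongs to $J=\{j:S_j^0=H\}$. For $j\in J$, the limit satisfies $0<a_j=\|u_j\|\le Ce^{\nu s}$.

We claim that the limit satisfies $u_j=a_jv_H/\nu$ for all $s$. Let $s_*\ge-R_0$ be the supremum of those $s$ such that, for all small $\alpha$ in the subsequence, every neuron of $J$ has pattern $H$ at time $t_H+s$. On $(-\infty,s_*)$ the limit solves

$$\dot u_j=a_j\sum_{i\in H}\lambda_ix_i,\qquad q_i=\sum_{j\in J}a_j\langle u_j,x_i\rangle .$$

Let $u_j^\perp$ be the component of $u_j$ orthogonal to $v_H$, and let $D=\sum_{j\in J}\|u_j^\perp\|$. The inner product $\langle v_H,x_i\rangle=1-|H|/n$ is the same for all $i\in H$. So $|\lambda_i-\lambda_k|\le Ce^{\nu s}D$ on $H$, and $\|\dot u_j^\perp\|\le Ce^{2\nu s}D$. Since $D\to0$ as $s\to-\infty$, Grönwall's inequality gives $D=0$ on $(-\infty,s_*)$.

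If $s_*$ were finite, the limiting preactivations on $H$ would be strictly positive near $s_*$. The same would hold for small $\alpha$, contradicting the definition of $s_*$. This proves the claim.

In the limit, all heavy examples therefore share one output $q(s)$ and one coefficient $\lambda(s)$, and $\dot a_j=\nu\lambda a_j$. It follows that $q(s)\to\infty$ and $\lambda(s)\to0$.

**Step 3: heavy and light examples separate.** Choose $R$ with $\lambda(s)\le1/(16n)$ for $s\ge R$, and put $t_1=t_H+R+9n$. By (A.12), the light outputs are $o(1)$ uniformly up to $t_1$.

By **Leave**, every pattern at time $t_1$ is contained in $H$ or in $T$. By **Stay**, a neuron with $U_j:=S_j^0\cap T\ne\emptyset$ has pattern exactly $U_j$ at that time. By (A.12) and Lemma A.2,

$$a_j(t_1)\le C\alpha^{\sum_{l\in U_j}e_l}. \tag{A.13}$$

For each $i\in T$, fix a neuron $j(i)$ with $S^0_{j(i)}=H\cup\{i\}$. It has pattern $\{i\}$ from $t_1$ on, and $a_{j(i)}(t_1)\ge c\alpha^{e_i}$.

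**Step 4: the light examples separate from each other.** Put

$$\tau_i=t_1+(e_i/\nu_i)\log(1/\alpha).$$

Number the light examples so that $\tau_1<\tau_2<\cdots$. By Lemma A.2, the gaps between these times tend to infinity. We show by induction that there are constants $R_i$ such that, after time $\tau_i+R_i$, no pattern contains $i$ together with another example.

Assume this for all $l<i$. Fix $R\ge0$, a time $t\in[t_1,\tau_i+R]$, and a neuron $j$ whose pattern at time $t$ contains a light example $k\ge i$. By the triangle inequality,

$$\frac d{dt}\log a_j\le\sum_{l\in S_j}\nu_l .$$

Integrate from $t_1$ to $t$. An example $l<i$ leaves $S_j$ by time $\tau_l+R_l$, so it contributes at most $e_l\log(1/\alpha)+O(1)$. An example $l\ge i$ contributes at most $e_l\log(1/\alpha)+\nu_l(t-\tau_l)$, where $t-\tau_l\le R$. The logarithmic terms cancel against (A.13), which leaves

$$a_j(t)\le C_R\,e^{\nu_k(t-\tau_k)}. \tag{A.14}$$

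For $k>i$, this gives $q_k=o(1)$ uniformly up to $\tau_i+R$. For $k=i$ and $R=0$, it gives $\int_{t_1}^{\tau_i}q_i=O(1)$. By (A.11), $a_{j(i)}(\tau_i)\ge c$.

Let $\tilde q$ be the total output on $x_i$ of the neurons that have pattern $\{i\}$ at time $\tau_i$. Each of their outputs is nondecreasing, and neuron $j(i)$ alone gives $\frac d{dt}\tilde q\ge c^2\lambda_i/2$.

By the induction hypothesis, any other neuron containing $i$ at time $\tau_i$ also contains some $k>i$. It is $o(1)$ at that time by (A.14), and remains $o(1)$ up to $\tau_i+R$ by **Growth**. So $q_i=\tilde q+o(1)$ on $[\tau_i,\tau_i+R]$, for every fixed $R$.

While $\tilde q\le\log(16n)$, the coefficient $\lambda_i$ is therefore bounded below by a constant independent of $R$. Hence there is a constant $R'$ such that $\tilde q\ge\log(16n)$ from time $\tau_i+R'$ on. From then on $\lambda_i\le1/(8n)$. Applying **Leave** with each $k>i$ completes the induction, with $R_i=R'+9n$.

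**Step 5: the limit on each block.** After Step 4, every pattern lies in one block $S\in\Pi(w)$, and every block has a neuron. The weights are constant on each block. So the neurons $\theta_S$ of block $S$ follow an unweighted gradient flow on $S$, up to a rescaling of time.

The loss condition of **F1** holds by Step 2 for $H$, and because $q_i>0$ for a singleton. Hence $\min_{i\in S}q_i/\log t\to1$, and $\theta_S/\sqrt{\log t}$ is bounded. Each of its limit points has minimum margin one and satisfies

$$u_j=a_j\sum_{i\in S}\pi_is_{ji}x_i,\qquad a_j=\|u_j\|,\qquad\pi_i\ge0,\qquad\pi_i(q_i-1)=0, \tag{A.15}$$

with $s_{ji}\in\partial\sigma(z_{ji})$.

We claim that all nonzero $u_j$ are positive multiples of $\beta_S=\sum_{i\in S}x_i/(1-|S|/n)$. The block then computes $\sigma(\langle\beta_S,x\rangle)$ with squared parameter norm $2\|\beta_S\|$. Summing over the blocks gives both formulas of the theorem.

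For a singleton the claim is immediate. For $S=H$, define on the unit sphere

$$\Phi(u)=\sum_{i\in H}\sigma(\langle u,x_i\rangle)=\max_{U\subseteq H}\langle u,v_U\rangle .$$

By Lemma A.2, its unique maximizer is $v_H/\nu$, with value $\nu$.

The limit trajectory of Step 2 has normalized margin $\nu/(2|H|)$, and $q(s)\to\infty$. Fix $\epsilon>0$, to be chosen in terms of $n$ and $|H|$. For small $\alpha$, the smoothed margin of $\theta_H$ exceeds $(1-\epsilon)\nu/(2|H|)$ at some time after $t_1$. By **F1**, every limit point has at least this normalized margin.

At a limit point, $\sum_{i\in H}q_i=\sum_ja_j^2\,\Phi(u_j/a_j)$, summed over nonzero neurons, and $\|\theta_H\|^2=2\sum_ja_j^2$. So some neuron has $\Phi(u_j/a_j)\ge(1-\epsilon)\nu$. For small $\epsilon$, its direction is close to $v_H/\nu$, so it is strictly active on all of $H$. By (A.15), this direction equals $\sum_{i\in H}\pi_ix_i$. The $x_i$, $i\in H$, are linearly independent, so every $\pi_i$ is close to $1/\nu$.

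By Lemma A.2 and continuity, the convex function $s\mapsto\|\sum_i\pi_is_ix_i\|$ on $[0,1]^H$ is then maximized only at $s=\mathbf 1$, where it equals $1$. By (A.15), every nonzero neuron attains the value $1$. So all nonzero neurons share one direction in the span of $\{x_i\}_{i\in H}$. Since every $\pi_i$ is positive, $q_i=1$ for all $i\in H$. That direction is therefore the direction of $\beta_H$. ∎

#### A.3.2 Proof for Corollary 1

Every subset $S$ of a class satisfies $\|\sum_{i\in S}x_i\|\le\sqrt n/2$. So for every $\theta$,

$$\sum_iq_i\le\frac{\sqrt n}2\sum_j|a_j|\,\|u_j\|\le\frac{\sqrt n}4\|\theta\|^2 .$$

Thus $\gamma^*\le1/(4\sqrt n)$. Theorem 3 attains this value with uniform weights.

Now choose $p$ light examples in each class, with distinct weights in $[1-\varepsilon,1-\varepsilon/2]$. Then **A3** holds. There are finitely many choices of the light sets, so one small $\alpha$ serves for all of them. Each choice has $2p$ singleton blocks, so its limiting margin is at most $1/(4p)=\gamma^*\sqrt n/p$.

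It remains to tell the decision rules apart. For distinct positive examples $i$ and $k$ and a small $\epsilon>0$, evaluate (3) at $x=x_i-x_k-\epsilon\sum_ly_lx_l$. Here

$$\langle x_l,x\rangle=\mathbf 1\{l=i\}-\mathbf 1\{l=k\}-\epsilon y_l .$$

The value of (3) is negative if $i$ and $k$ are both heavy, and positive otherwise. So the decision rule determines the positive light set, for which there are $\binom{n/2}{p}\ge2^p$ choices. ∎
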